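# The approximation threshold of single-machine scheduling with inventory constraints and total weighted completion time criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns total weighted completion time on a single machine with $d$ resources, where each job either produces or consumes resources and external supplies arrive at given times. We give a polynomial-time approximation scheme (PTAS) for every fixed $d$. When $d\ge 3$ is part of the input, we give a deterministic $(1+\varepsilon)\ln^2 d$-approximation algorithm, and we prove that the ratio $(1-\varepsilon)\ln^2 d$ cannot be achieved unless P = NP. We also treat the relocation problem, in which there is one resource and a job may both take and return it. For that problem we find a $(1+\varepsilon)$-approximate schedule in time polynomial in the input size and in the largest net change of stock caused by a job.

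## 1 Introduction

This paper determines how well total weighted completion time can be approximated on one machine when some jobs produce the materials that other jobs consume. A loading dock serving inbound and outbound trucks is a typical example. Hashimoto and Mizuno (2021) give a 3-approximation algorithm for the case of one material, no producing jobs, and weights proportional to consumption. We remove all three restrictions. Assuming P ≠ NP, the best possible ratio is arbitrarily close to 1 for a fixed number $d$ of materials, and asymptotically $\ln^2 d$ as $d$ grows.

There are $n$ jobs and $d$ resources. Job $j$ has a positive integer processing time $p_j$ and a positive integer weight $w_j$. It takes $a_j\in\mathbb Z^d_{\ge0}$ from the stock when it starts and adds $c_j\in\mathbb Z^d_{\ge0}$ when it completes. Its net change is $g_j=c_j-a_j$. Supplies $b_1,\dots,b_q\in\mathbb Z^d_{\ge0}$ arrive at integer times $0=u_1<\dots<u_q$, and we put $B(t)=\sum_{i:u_i\le t}b_i$.

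Jobs are processed one at a time without preemption. If $S$ is the set of completed jobs, then job $j$ may start at time $t$ only if

$$B(t)+\sum_{j'\in S}g_{j'}\ \ge\ a_j. \tag{1}$$

The objective is to minimize $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$. We study two cases.

- In the **inventory problem (INV)**, every job has $a_j=0$ or $c_j=0$.
- In the **relocation problem (REL)**, $d=1$ and $a_j,c_j$ are arbitrary.

Some restriction of this kind is needed. If jobs may convert one resource into another, then a second resource can represent free storage space. Deciding feasibility then contains the NP-hard stock size problem (Kellerer et al., 1998).

We first review INV with $d=1$ and no producing jobs, which is written $1|nr=1|\sum w_jC_j$. Györgyi and Kis (2020) approximate several special cases and ask for a constant factor in general. Bérczi et al. (2024) prove strong NP-hardness for $a_j=w_j=1$, and they give a PTAS for zero processing times. The algorithm of Hashimoto and Mizuno (2021) covers $1|nr=1,a_j=w_j|\sum w_jC_j$.

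Less is known when jobs produce resources, even with $d=1$ and only an initial stock. Briskorn et al. (2010) prove that INV is then strongly NP-hard, and Briskorn et al. (2013) develop exact algorithms. Morsy and Pesch (2015) obtain ratio 2 when all producing jobs are identical and the consuming jobs are also restricted. Calinescu et al. (2017) give an FPTAS for a special case with one consuming job. For REL, Kononov and Lin (2010) prove strong NP-hardness and obtain ratio 2 in two restricted cases. We know of no earlier constant-factor algorithm for either problem with general jobs, even for polynomially bounded data.

Our proofs use several earlier ideas. Sitters (2014) splits minimum latency problems into subproblems by restarting at shifted times and counting only the first visit to each point. Bérczi et al. (2024) combine independently computed sets of consuming jobs by keeping the last occurrence of each job. We apply the former rule to producers and the latter to consumers.

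In REL a full restart may be impossible, because the stock may have fallen too low to repeat earlier jobs. We therefore use partial restarts. We place them by a colouring theorem of Asinowski et al. (2013), which takes the role of the shifting argument of Baker (1994).

The subproblems of INV are solved by enumeration and vertex rounding, as in Frieze and Clarke (1984), or by the knapsack-cover inequalities of Carr et al. (2000). Logarithmic guarantees for covering integer programs based on these inequalities are due to Kolliopoulos and Young (2005) and, with leading constant 1, to Chen et al. (2016).

## 2 Plans and algorithms for INV and REL

Let $[j]=\{1,\dots,j\}$ and $N=[n]$. For $S\subseteq N$, we write $p(S)$, $w(S)$ and $g(S)$ for the sums over $S$. Vector inequalities are componentwise.

Job $j$ is a *producer* if $g_j\ge0$ and a *consumer* otherwise. In both problems, every consumer has $g_j\le 0$. The *height* of job $j$ is $h_j=a_j$ for a producer and $h_j=c_j$ for a consumer. Condition (1) says that the stock is at least $h_j$ just before a producer, and at least $h_j$ once the net change of a consumer has been applied. All heights are zero in INV, and they are scalars in REL. We may therefore number the jobs so that

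$$h_1\le h_2\le\dots\le h_n.$$

The *standard order* of a set of jobs lists its producers by increasing index and then its consumers by decreasing index.

Our algorithms search for a relaxed schedule in which jobs can be undone.

**Definition 1.** A *plan* consists of sets $S_0=\emptyset,S_1,\dots,S_K=N$ and steps $k=1,\dots,K$. Step $k$ has an interval $[s_k,e_k]$ and a *level* $H_k\in N$, where $0\le s_1<e_1\le s_2<e_2\le\cdots$. The sets $S_{k-1}$ and $S_k$ agree outside $[H_k]$. Each step is of one of two types.

1. A *block* has $S_{k-1}\subseteq S_k$. The set $X_k=S_k\setminus S_{k-1}$ can be processed in standard order from the stock $B(s_k)+g(S_{k-1})$ with no further supply. The *load* of the step is $p(X_k)$, and its *cost* is $e_k\,w(X_k)$.
2. A *reset* has $B(s_k)+g(S_{k-1})\ge h_{H_k}$ and $B(s_k)+g(S_k)\ge h_{H_k}$. Its load is $p(S_k\cap[H_k])$, and its cost is $e_k\,w([H_k]\setminus S_{k-1})$.

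The load of step $k$ must be at most $e_k-s_k$. The cost of the plan is the sum of the costs of its steps. The plan has *width* at most $M$ if, for every $j$, the subsequence of steps of level at least $j$ never has more than $M$ consecutive blocks.

A reset imposes no relation between $S_{k-1}\cap[H_k]$ and $S_k\cap[H_k]$. This is what allows us to decompose the problem. The following algorithm recovers a schedule.

**Algorithm 1** (from a plan to a schedule).

1. Start with $V=\emptyset$. For $k=1,\dots,K$, change $V$ from $S_{k-1}$ to $S_k$ one job at a time.
   - In a block, insert the jobs of $X_k$ in standard order.
   - In a reset, delete the consumers of $S_{k-1}\setminus S_k$, insert the producers of $S_k\setminus S_{k-1}$, delete the producers of $S_{k-1}\setminus S_k$, and insert the consumers of $S_k\setminus S_{k-1}$, in this order.
2. Mark the first insertion of each producer and the last insertion of each consumer.
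3. For each $k$, process the jobs marked in step $k$ consecutively from time $s_k$, in order of insertion.

Fix a rational $\varepsilon\in(0,1]$, and define

$$\Lambda=\frac8\varepsilon,\qquad m=\left\lceil \frac{4\Lambda^2}{\varepsilon}\right\rceil,\qquad M=3m,\qquad \delta=\frac{\varepsilon}{36\Lambda^2},\qquad T=u_q+p(N).$$

Let $\Gamma$ consist of $0$ and all powers $(1+\delta)^i\le12\Lambda T$ with $i\ge0$. For fixed $\varepsilon$, this set has polynomial size.

For INV we use only steps of level $n$, and we optimize separately between consecutive resets. A *window* is a list of intervals $[s_0,e_0],\dots,[s_{\ell+1},e_{\ell+1}]$, ordered as in Definition 1, with endpoints in $\Gamma$ and $0\le\ell\le M$. It represents a reset, $\ell$ blocks, and another reset. The first reset may be replaced by the symbol *start*, with interval $[0,0]$. The last may be replaced by the symbol *end*.

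Put $L_i=(e_i-s_i)/(1+\varepsilon)$ for $0\le i\le\ell$. Each job chooses an *option* $i\in\{0,\dots,\ell+1\}$. Option $0$ means that the job is already done, option $i\in[\ell]$ places it in block $i$, and option $\ell+1$ leaves it undone. Option $i\le\ell$ is forbidden for job $j$ if $p_j>L_i$. Option $\ell+1$ is forbidden if the window finishes with *end*.

Let $f_{j0}=0$ and $f_{ji}=w_je_i$ for $i\ge1$. The *window program* has a variable $x_{ji}\in\{0,1\}$ for each allowed option, and minimizes $\sum f_{ji}x_{ji}$ subject to

$$\sum_i x_{ji}=1\qquad(j\in N), \tag{2}$$

$$\sum_j p_jx_{ji}\le L_i\qquad(0\le i\le\ell), \tag{3}$$

$$B(s_i)+\sum_j g_j\sum_{i'\le i}x_{ji'}\ge0\qquad(0\le i\le \ell). \tag{4}$$

**Definition 2.** Let $\rho,\rho'\ge1$. A *$(\rho,\rho')$-solver* is a polynomial-time algorithm that, given a window, either fails or returns a 0–1 vector satisfying (2), (4) and $\sum_jp_jx_{ji}\le\rho(1+\varepsilon)L_i$ for $0\le i\le\ell$. If the window program is feasible, the solver must return such a vector of cost at most $\rho'$ times the optimum.

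**Algorithm 2** (for INV, given a $(\rho,\rho')$-solver).

1. Form an acyclic digraph whose vertices are *start*, *end*, and the intervals of positive length with endpoints in $\Gamma$.
2. Run the solver on every window. If it succeeds, add an arc from the first member of the window to the last, with the returned cost.
3. Find a shortest path from *start* to *end*, and concatenate its windows.
4. Multiply all times by $\rho$ and apply Algorithm 1.

## 3 Main results for INV and REL

We assume that the instance is feasible. By Lemma 1 below, this can be tested by processing $N$ in standard order from time $u_q$. We write $\mathrm{OPT}$ for the optimal value and $|I|$ for the binary size of the instance. All algorithms are deterministic.

**Theorem 1.** *For every fixed $d$, INV has a PTAS.*

**Theorem 2.** *For every fixed $\varepsilon>0$, INV with $d\ge3$ as part of the input has a polynomial-time $(1+\varepsilon)\ln^2d$-approximation algorithm.*

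**Theorem 3.** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm for INV has ratio $(1-\varepsilon)\ln^2d$ for all sufficiently large $d$. This holds even if $q=1$ and all $a_j,c_j$ are 0–1 vectors.*

**Theorem 4.** *Consider REL, let $G=\max\{1,|g_1|,\dots,|g_n|\}$, and fix $\varepsilon>0$.*

*(i) A feasible schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time polynomial in $|I|$ and $G$.*

*(ii) For any rational $\eta\in(0,1]$, a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ that is feasible with an additional initial stock of $\eta G$ can be found in time polynomial in $|I|$ and $1/\eta$.*

Theorem 3 shows that Theorem 2 is tight, including its leading constant. The strongly NP-hard case of Bérczi et al. (2024) has $d=G=1$, so the dependence on $1/\varepsilon$ in Theorems 1 and 4(i) cannot be polynomial unless P = NP. Theorem 4(i) is a PTAS when the net changes are polynomially bounded, with all other data arbitrary. We leave open whether REL has a PTAS for arbitrary net changes without additional stock.

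The upper bounds rest on three further theorems. The first two hold for both INV and REL.

**Theorem 5.** *Algorithm 1 turns any plan into a feasible schedule whose objective value is at most the cost of the plan.*

**Theorem 6.** *There is a plan of width at most $M$ and cost at most $(1+\varepsilon)^4\mathrm{OPT}$ in which all endpoints lie in $\Gamma$ and each step $k$ has load at most $(e_k-s_k)/(1+\varepsilon)$. For INV, all its levels can be taken equal to $n$.*

**Theorem 7.** *Consider INV with $\varepsilon$ fixed.*

*(i) For every fixed $d$, there is a $(1,1+\varepsilon)$-solver.*

*(ii) There is $d_0=d_0(\varepsilon)$ such that, for $d\ge d_0$ as part of the input, there is a $(\lambda,(1+\varepsilon)\lambda)$-solver with $\lambda\le(1+\varepsilon)^2\ln d$.*

## 4 Proof of Theorems 5 and 6

**Proof of Theorem 5.** We first show that, just before any insertion of a job $j$ in step $k$,

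$$B(s_k)+g(V)\ge a_j. \tag{5}$$

For a block this holds by definition. In a reset, $g(V)$ does not decrease during the first two phases and does not increase during the last two. Hence $B(s_k)+g(V)\ge h_{H_k}$ throughout the reset. An inserted job has $j\le H_k$, so this stock is at least $h_j$ both before and after its insertion. This gives (5).

Since $S_K=N$, every job is marked exactly once. At any point in the sequence of insertions and deletions, let $R$ be the set of jobs whose marked insertion has occurred.

Every producer in $V$ has been inserted, so it belongs to $R$. Every consumer in $R$ has had its last insertion. It is never deleted afterwards, because it belongs to $S_K$, so it belongs to $V$. Therefore $g(R)\ge g(V)$. A job marked in step $k$ starts no earlier than $s_k$, so (5) implies (1).

The jobs marked in step $k$ lie in $S_k\setminus S_{k-1}$, which is contained in both $S_k\cap[H_k]$ and $[H_k]\setminus S_{k-1}$. Their total processing time is thus at most the load, and they finish by $e_k$. Their weighted completion times sum to at most the cost of the step. ∎

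Theorem 6 needs two lemmas. The first is the known feasibility rule for relocation (Kaplan and Amir, 1988), and we include its short proof.

**Lemma 1.** *Suppose that $X$ can be processed in some order from a stock $z$ with no further supply. Then it can be processed in standard order. If $P$ is the set of producers in $X$, then $z+g(P)\ge h_j$ for all $j\in X$.*

**Proof.** Let $j\in P$. In the given order, consider the first producer with index at least $j$. The stock before it is at least $h_j$ and at most $z+g(P\cap[j-1])$. The latter is the stock before $j$ in standard order.

Let $j\in Q=X\setminus P$. In the given order, consider the last consumer with index at least $j$. The stock after it is at least $h_j$ and at most $z+g(P)+g(Q\setminus[j-1])$. The latter is the stock after $j$ in standard order.

Both upper bounds are at most $z+g(P)$, which proves the last claim. ∎

**Lemma 2** (Asinowski et al., 2013, Theorem 3.1). *For any integers $H_1,\dots,H_K$ and $m\ge1$, the set $[K]$ can be coloured with $m$ colours so that, for every $j$, any $3m-2$ consecutive elements of $\{k:H_k\ge j\}$ include every colour.*

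Their theorem gives this property at every moment for points inserted one by one on a line. Lemma 2 follows by inserting the points $k$ in nonincreasing order of $H_k$.

**Proof of Theorem 6.** We form blocks, insert resets, and then round the times. Delaying a step preserves its stock conditions, because $B$ is nondecreasing.

*Blocks.* Take an optimal schedule in which each job starts as early as its order allows. Its start times are integers, and $1\le C_j\le T$. For $i\ge0$, let $Y_i$ be the set of jobs with $(1+\varepsilon)^{i-1}<C_j\le(1+\varepsilon)^i$. Split each nonempty $Y_i$ into its first job and the remaining jobs. Let $X_1,\dots,X_K$ be the resulting nonempty groups in order, and put $S_k=X_1\cup\dots\cup X_k$.

Let $\sigma_k$ be the first start time and $\tau_k$ the last completion time in $X_k$. Put

$$s_k=(1+\varepsilon)\sigma_k,\qquad e_k=(1+\varepsilon)\tau_k.$$

Every job of $X_k$ starts by time $s_k$ in the optimal schedule. This is clear for a single job. For the second group of $Y_i$, it follows from $\sigma_k>(1+\varepsilon)^{i-1}$. By Lemma 1, the groups are therefore valid blocks.

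Give block $k$ the level $H_k=\max X_k$ in REL and $H_k=n$ in INV. In both cases, $h_{H_k}$ is the height of some job in $X_k$. We have

$$(1+\varepsilon)p(X_k)\le e_k-s_k,\qquad(1+\varepsilon)p(S_k)\le e_k. \tag{6}$$

Since $\tau_k\le(1+\varepsilon)C_j$ for $j\in X_k$, the cost $F=\sum_ke_kw(X_k)$ is at most $(1+\varepsilon)^2\mathrm{OPT}$.

If $X_k\subseteq Y_i$, then $\sum_{l\le k}\tau_l\le2(1+\varepsilon)^{i+1}/\varepsilon\le 2(1+\varepsilon)^2\tau_k/\varepsilon$. Hence

$$\sum_{l\le k}e_l\le\Lambda e_k. \tag{7}$$

*Resets.* Put $W_k=w(N\setminus S_{k-1})$. By (7),

$$\sum_ke_kW_k=\sum_lw(X_l)\sum_{k\le l}e_k\le\Lambda F.$$

Colour the blocks by Lemma 2. Some colour class $J$ satisfies $\sum_{k\in J}e_kW_k\le\Lambda F/m$.

Replace each block $k\in J$ by three consecutive steps of level $H_k$: a block containing its producers, a reset that leaves the set unchanged, and a block containing its consumers. The reset is valid by the last claim of Lemma 1. Give the three steps the lengths $e_k-s_k$, $e_k$ and $e_k$, and delay all later steps by $2e_k$. By (6), the length of every step is at least $1+\varepsilon$ times its load.

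For any $j$, a run of consecutive blocks among the steps of level at least $j$ contains at most $3m-3$ unchanged blocks and two new blocks. So the width is at most $M$.

We keep the notation $e_k$ for the original endpoints. The steps arising from block $k$ now end between $e_k$ and

$$e'_k=e_k+2\sum_{l\in J,\ l\le k}e_l\le3\Lambda e_k.$$

The reset arising from $k\in J$ costs at most $e'_kW_k$. The total cost is thus at most

$$\sum_ke'_kw(X_k)+\sum_{k\in J}e'_kW_k\le F+(2+3\Lambda)\sum_{k\in J}e_kW_k\le\Bigl(1+\frac{4\Lambda^2}{m}\Bigr)F\le(1+\varepsilon)F.$$

*Rounding.* Every nonzero endpoint is at least 1. Going from left to right, round each such endpoint up to a power of $1+\delta$, and move all later endpoints by the same amount. No step becomes shorter.

We claim that the accumulated shift stays at most $\varepsilon e_k$ while we treat the endpoints arising from block $k$. By induction, each such endpoint is at most $e'_k+\varepsilon e_k\le6\Lambda e_k$ just before it is rounded. Rounding it adds at most $6\delta\Lambda e_k$. Each original block gives at most six endpoints, so by (7) the accumulated shift is at most $36\delta\Lambda^2e_k=\varepsilon e_k$, as claimed.

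All final endpoints are at most $6\Lambda e_K\le12\Lambda T$, so they lie in $\Gamma$. Each ending time grows by a factor of at most $1+\varepsilon$. The final cost is at most $(1+\varepsilon)^2F\le(1+\varepsilon)^4\mathrm{OPT}$. ∎

## 5 Proof of Theorem 7

Both solvers check their output against the constraints in Definition 2 and fail if they have no valid vector. It therefore suffices to analyze a feasible window program. Let $x^*$ be an optimal solution and $Z^*$ its cost.

**Proof of Theorem 7(i).** Constraints (3) and (4) comprise at most $R=(d+1)(M+1)$ inequalities. Put $Q=\lceil R/\varepsilon\rceil$. Call a pair $(j,i)$ *large* if $f_{ji}>Z^*/Q$, or if $i\le\ell$ and $p_j>L_i/Q$.

The set of large pairs is determined by the position of $Z^*/Q$ among the numbers $f_{ji}$, so it has polynomially many possible values. The solution $x^*$ uses at most $Q(M+2)$ large pairs. We enumerate both the set of large pairs and the subset used by $x^*$.

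For the correct choice, fix the variables of the used large pairs to 1 and those of the other large pairs to 0. Compute an optimal vertex $x$ of the remaining linear relaxation. Its total cost, including the fixed variables, is at most $Z^*$.

If $n'$ jobs are not fixed, a vertex has at most $n'+R$ positive variables for these jobs. Hence at most $R$ jobs are split between options. No option in the support of a split job forms a large pair with it.

Move each split producer to the earliest option in its support, and each split consumer to the latest. Every sum $\sum_{i'\le i}x_{ji'}$ weakly increases for producers and weakly decreases for consumers. Thus (4) is preserved.

The load of option $i$ grows by at most $RL_i/Q\le\varepsilon L_i$. The cost grows by at most $RZ^*/Q\le\varepsilon Z^*$. We return the cheapest valid vector over all enumerated choices. ∎

**Proof of Theorem 7(ii).** For large $d$, choose an integer $\lambda\ge2$ with

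$$(1+\varepsilon)\ln d\le\lambda\le(1+\varepsilon)^2\ln d.$$

*The relaxation.* For $0\le i\le\ell$, define

$$y_{ji}=\sum_{i'\le i}x_{ji'}\ \text{ for a producer},\qquad y_{ji}=\sum_{i'>i}x_{ji'}\ \text{ for a consumer}.$$

For resource $r$, constraint (4) becomes the covering constraint

$$\sum_j|g_{jr}|\,y_{ji}\ge D_{ir},\qquad\text{where } D_{ir}=\sum_{j\text{ consumer}}|g_{jr}|-B_r(s_i). \tag{8}$$

For $F\subseteq N$, put $D^F_{ir}=D_{ir}-\sum_{j\in F}|g_{jr}|$. If $D^F_{ir}>0$, every 0–1 solution of (8) satisfies the knapsack-cover inequality

$$\sum_{j\notin F}\min\Bigl\{1,\frac{|g_{jr}|}{D^F_{ir}}\Bigr\}\,y_{ji}\ge1. \tag{9}$$

We compute $x\ge0$ of cost $Z\le Z^*$ that satisfies (2), (3), and (9) for the sets $F_i=\{j:y_{ji}\ge1/\lambda\}$. Following Carr et al. (2000), run the ellipsoid method on nonnegativity, (2), (3), all inequalities (9), and a bound on the cost. At each queried point, test (9) only for that point's sets $F_i$, and stop if no tested constraint is violated.

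This procedure either finds a suitable point or proves that the full polytope is empty. It succeeds for every cost bound at least $Z^*$. The possible integral costs have a common denominator of polynomial bit length, so binary search gives the required $x$.

*Random rounding.* Choose independent numbers $\theta_j$ uniformly from $(0,1/\lambda]$. A producer takes the least option $i$ with $\sum_{i'\le i}x_{ji'}\ge\theta_j$. A consumer takes the greatest option $i$ with $\sum_{i'\ge i}x_{ji'}\ge\theta_j$. The resulting 0–1 variables $\hat x,\hat y$ satisfy

$$\Pr[\hat x_{ji}=1]\le\lambda x_{ji},\qquad\Pr[\hat y_{ji}=1]=\min\{1,\lambda y_{ji}\}.$$

Let $\hat Z$ be the resulting cost and $P_i=\sum_jp_j\hat x_{ji}$. Every allowed option $i\le\ell$ has $p_j\le L_i$, so

$$\mathbb E\hat Z\le\lambda Z,\qquad\mathbb EP_i\le\lambda L_i,\qquad\operatorname{Var}P_i\le\lambda L_i^2. \tag{10}$$

All jobs in $F_i$ have $\hat y_{ji}=1$. Hence (8) always holds if $D^{F_i}_{ir}\le0$. For any other pair $(i,r)$, let $v_j\in[0,1]$ be the coefficients in (9) with $F=F_i$, and define

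$$\Psi_{ir}=\lambda\prod_{j\notin F_i}\bigl(1-(1-1/\lambda)\,v_j\hat y_{ji}\bigr).$$

By convexity, $1-(1-1/\lambda)v\ge\lambda^{-v}$ for $v\in[0,1]$. If (8) fails, then $\sum_{j\notin F_i}v_j\hat y_{ji}<1$, and so $\Psi_{ir}>1$. On the other hand, independence and (9) give

$$\mathbb E\Psi_{ir}=\lambda\prod_{j\notin F_i}\bigl(1-(\lambda-1)v_jy_{ji}\bigr)\le\lambda\exp(1-\lambda). \tag{11}$$

*Derandomization.* Define

$$\Phi=\frac{\hat Z}{(1+\varepsilon)\lambda Z}+\sum_{i=0}^{\ell}\frac{(P_i-\mathbb EP_i)^2}{(\varepsilon\lambda L_i)^2}+\sum_{(i,r):\,D^{F_i}_{ir}>0}\Psi_{ir}.$$

We omit a fraction if its denominator is zero, since its numerator is then always zero. By (10) and (11),

$$\mathbb E\Phi\le\frac1{1+\varepsilon}+\frac{M+1}{\varepsilon^2\lambda}+(M+1)\,d\,\lambda\exp(1-\lambda).$$

Since $d\exp(-\lambda)\le d^{-\varepsilon}$, the last two terms tend to zero as $d$ grows. Choose $d_0$ so that the bound is below 1 for all $d\ge d_0$.

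The options of the jobs are independent discrete variables with rational probabilities. The terms of $\Phi$ are linear functions, quadratic functions, or products over jobs, so their conditional expectations are computable in polynomial time. Fix the options one job at a time without increasing the conditional expectation of $\Phi$.

The outcome has $\Phi<1$. Every term is nonnegative, so each is below 1. Thus (4) holds, $\hat Z\le(1+\varepsilon)\lambda Z^*$, and $P_i\le(1+\varepsilon)\lambda L_i$ for all $i$. ∎

## 6 Proof of Theorems 1, 2, 3, and 4

We first analyze Algorithm 2, which gives Theorems 1 and 2. We then prove Theorem 4 by dynamic programming. The lower bound comes last.

**Lemma 3.** *With a $(\rho,\rho')$-solver, Algorithm 2 runs in polynomial time and returns a feasible schedule of cost at most $\rho\rho'(1+\varepsilon)^4\mathrm{OPT}$.*

**Proof.** In INV, the stock conditions of Definition 1 are together equivalent to

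$$B(s_k)+g(S_k)\ge0\quad\text{for all }k. \tag{12}$$

Indeed, (12) implies $B(s_k)+g(S_{k-1})\ge0$, and in standard order the stock first rises and then falls. Conversely, processing a job leaves a nonnegative stock, so (12) follows from Definition 1 by induction on $k$.

A vector returned for a window defines the sets $\{j:\sum_{i'\le i}x_{ji'}=1\}$ for $0\le i\le\ell$. The window accounts for the load of its first reset, the loads and costs of its blocks, and the cost of its last reset. Constraint (4) is (12). The forbidden options force the set $\emptyset$ after *start* and the set $N$ before *end*.

A reset of level $n$ places no joint condition on its two sets. Hence every path from *start* to *end* gives a plan once its times are multiplied by $\rho$. The cost of this plan is $\rho$ times the length of the path.

Now cut the plan of Theorem 6 at its resets. This gives feasible solutions of consecutive window programs, of total cost at most $(1+\varepsilon)^4\mathrm{OPT}$. The shortest path therefore has length at most $\rho'(1+\varepsilon)^4\mathrm{OPT}$, and Theorem 5 gives the claimed schedule. The number of windows is $|\Gamma|^{O(M)}$, which is polynomial. ∎

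**Proof of Theorems 1 and 2.** For fixed $d$, Lemma 3 and Theorem 7(i) give the ratio $(1+\varepsilon)^5$. For $d\ge d_0$, Theorem 7(ii) gives the ratio $(1+\varepsilon)^5\lambda^2\le(1+\varepsilon)^9\ln^2d$. For $3\le d<d_0$, use the first algorithm and note that $\ln^2d>1$. Rescaling $\varepsilon$ proves both theorems. ∎

**Proof of Theorem 4.** (i) We find a plan that costs no more than the plan of Theorem 6. The dynamic program reads the jobs in order of height.

*Labels.* The *label* of a step records its type, its interval $[s,e]$ with endpoints in $\Gamma$, its level $H$, and integers $\alpha,\beta\in[-nG,nG]$. These integers are intended to be $g(S_{k-1})$ and $g(S_k)$.

A reset label also records an integer $\gamma\in[-nG,nG]$, intended to be $g(S_k\setminus[H])$. It must satisfy $B(s)+\min\{\alpha,\beta\}\ge h_H$.

We add two special labels, regarded as resets of level $n$ but exempt from this inequality. The label *start* has $e=\beta=0$ and may only come first. The label *end* has $s=\infty$ and $\alpha=g(N)$ and may only come last. A sequence of labels is *compatible* if each label and its successor satisfy $e\le s'$ and $\beta=\alpha'$.

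*Bits.* At step $k$, each job $j\le H_k$ has an *in-bit* and an *out-bit*, indicating membership in $S_{k-1}$ and $S_k$. Bits are *consistent* if the out-bit of $j$ at each step equals its in-bit at the next step of level at least $j$.

Consistent bits determine the sets: $j\in S_k$ exactly when $j$ has out-bit 1 at the last step up to $k$ of level at least $j$. The sets $S_{k-1}$ and $S_k$ then agree outside $[H_k]$.

*Checkers.* In a step with interval $[s,e]$, round each processing time up to a multiple of $\varepsilon(e-s)/((1+\varepsilon)n)$. We require the rounded load to be at most $e-s$. This implies the true load constraint, and the plan of Theorem 6 satisfies it.

A *checker* for a step of level $H$ reads bits of the jobs $1,\dots,H$ in order. It keeps counters, charges costs, and rejects as soon as a test fails. It makes its final test immediately after reading job $H$.

- A block has one checker, which reads both bits and rejects the pair $(1,0)$. The jobs with the pair $(0,1)$ belong to the block. Its counters are their rounded load, the net change $U$ of their producers, and the net change $V$ of their consumers. Before adding such a job $j$, it tests
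$$B(s)+\alpha+U\ge h_j\ \text{ for a producer},\qquad B(s)+\beta-V\ge h_j\ \text{ for a consumer},$$
and it charges $ew_j$. It enforces the load bound, and its final test is $\alpha+U+V=\beta$.
- A reset has a *left checker*, which reads only in-bits. It charges $ew_j$ for each bit 0 and sums $g_j$ over the bits 1. Its final test is that this sum equals $\alpha-\gamma$.
- A reset also has a *right checker*, which reads only out-bits. It sums $g_j$ and the rounded processing times over the bits 1. It enforces the load bound, and its final test is that the first sum equals $\beta-\gamma$.
- The label *start* has only a right checker, which requires all bits to be 0. The label *end* has only a left checker, which requires all bits to be 1. Neither charges anything.

Consider a compatible sequence from *start* to *end* with consistent bits that no checker rejects. The final tests give $g(S_k)-g(S_{k-1})=\beta_k-\alpha_k$ for each step. By induction, all $\alpha_k$ and $\beta_k$ have their intended values.

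The two displayed tests are then exactly the conditions for processing a block in standard order. So the sequence is a plan, and its cost is the total charge. Conversely, the plan of Theorem 6 passes all tests.

*The dynamic program.* For $0\le j\le n$, a *$j$-piece* consists of:

- a compatible sequence that begins and ends with resets of level at least $j$, and whose inner resets have level at most $j$;
- consistent bits for the jobs $1,\dots,j$ on which no checker of the piece rejects.

The checkers of the piece are the right checker of its first reset, the left checker of its last reset, and all checkers of its inner steps. Only bits read by these checkers belong to the piece.

The *signature* of a piece consists of $j$, the labels of its two outer resets, the ordered labels of its blocks of level greater than $j$, and the counters of the corresponding checkers. We consider only signatures with at most $M$ such blocks. There are $(|I|G)^{O(M)}$ of them. Pieces are generated by three operations.

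1. **Create** a 0-piece from two resets with at most $M$ blocks between them.
2. **Read** job $j+1$ in a $j$-piece whose outer resets both have level greater than $j$. This requires one bit for each gap between consecutive steps of level greater than $j$, so there are at most $2^{M+1}$ choices. If no checker rejects, the result is a $(j+1)$-piece.
3. **Join** two $j$-pieces when the last label of one equals the first label of the other and has level exactly $j$. Both checkers of this common reset have finished, and they share no bits. The result is a $j$-piece.

The applicability of an operation and the resulting signature depend only on the input signatures and the chosen bits. Charges add. It therefore suffices to retain the cheapest generated piece for each signature.

We process signatures by increasing $j$, and for fixed $j$ by inclusion of the time interval between the outer resets. A join strictly enlarges this interval, because the common reset has positive length. The running time is $(|I|G)^{O(M)}$.

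It remains to see that these operations generate the plan of Theorem 6. Its parts between consecutive resets are created as 0-pieces. Suppose that its parts between consecutive resets of level greater than $j$ have been generated as $j$-pieces. Read job $j+1$ in each, and join them along the inner resets of level $j+1$. The width bound ensures that every signature arising has at most $M$ blocks.

By induction, the whole plan is generated as an $n$-piece from *start* to *end*. The cheapest such piece is thus a plan of cost at most $(1+\varepsilon)^4\mathrm{OPT}$. Theorem 5 and a rescaling of $\varepsilon$ prove (i).

(ii) Put $\xi=G/\lceil n/\eta\rceil$. Increase each $c_j$ by less than $\xi$ so that $g_j$ becomes a multiple of $\xi$. This does not increase the optimum. Measured in units of $\xi$, the net changes are now integers of absolute value at most $\lceil n/\eta\rceil$.

Among the resource data, the proof of (i) needs only the net changes to be integral, so it applies to the new instance. In any schedule, the modification adds at most $n\xi\le\eta G$ to the stock. An additional initial stock of $\eta G$ therefore makes the resulting schedule feasible for the original jobs. ∎

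Finally, we prove the lower bound. Dinur and Steurer (2014) show that, for every $\zeta>0$, it is NP-hard to approximate set cover on a universe of $d$ elements within $(1-\zeta)\ln d$.

**Proof of Theorem 3.** Take $\mu$ nonempty sets covering $[d]$, and let $\kappa$ be the minimum size of a cover. Put $\Delta=6\mu^2$. Create one resource for each element, and two jobs for each set $A$:

- a producer with processing time $\Delta$ and weight 1, which adds one unit of each resource in $A$;
- a consumer with processing time 1 and weight $\Delta$, which takes one unit of each resource in $A$.

The initial stock of resource $r$ is one less than the number of sets containing $r$. There is no other supply.

After any initial segment of a job order, the stock of $r$ equals the number of completed producers containing $r$, plus the number of unprocessed consumers containing $r$, minus 1. Hence an order is feasible exactly when, after every initial segment, the sets of the completed producers and the unprocessed consumers together cover $[d]$.

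Let $A_1,\dots,A_\kappa$ be an optimal cover. First process the consumers of all other sets. Then, for $i=1,\dots,\kappa$, process the producer of $A_i$ followed by its consumer. Finish with the remaining producers. This order is feasible.

The consumer of $A_i$ completes by time $i\Delta+\mu$, every other consumer by time $\mu$, and every producer by time $\mu(\Delta+1)$. Therefore

$$\mathrm{OPT}\le\frac{\kappa(\kappa+1)}2\Delta^2+3\mu^2\Delta\le\frac{(\kappa+1)^2}2\Delta^2. \tag{13}$$

Now take any feasible schedule. For $0\le i<\mu$, let $n_i$ be the number of unprocessed consumers when its $(i+1)$-th producer starts. At that moment we can read off a cover with at most $i+n_i$ sets.

Let $\kappa'\le\mu$ be the size of the smallest of these covers, so that $n_i\ge\kappa'-i$. Each of the $n_i$ consumers has weight $\Delta$ and waits for the $\Delta$ time units of that producer. Hence

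$$\sum_jw_jC_j\ge\Delta^2\sum_{i=0}^{\kappa'-1}(\kappa'-i)\ge\frac{\kappa'^2}2\Delta^2. \tag{14}$$

If the schedule has ratio at most $(1-\varepsilon)\ln^2d$, then (13) and (14) give

$$\kappa'\le(1-\varepsilon/2)(\kappa+1)\ln d.$$

For $\kappa\ge4/\varepsilon$, this is at most $(1-\varepsilon/4)\kappa\ln d$. Instances with $\kappa<4/\varepsilon$ or with bounded $d$ can be solved exactly by enumeration. By the theorem of Dinur and Steurer, the assumed scheduling algorithm would therefore imply P = NP. ∎
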